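# A short proof of the Weyer–Campi confidence ellipsoids for the least-squares estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the finite sample confidence ellipsoids of Weyer and Campi (2002). Each element of the normal equation is an inner product of two Gaussian vectors, and one chain of inequalities compares it with the inner product of two independent white noise vectors. A union bound and two lines of linear algebra then give the ellipsoids, with the failure probability improved from $\delta$ to $\delta^2$. We also settle the effect of a misprinted constant in the original statement.

*Keywords:* System identification; Least squares; Confidence ellipsoids; Gaussian decoupling

## 1. Introduction

This paper is concerned with the accuracy of a least-squares estimate computed from a finite data record. Weyer and Campi (2002) obtained explicit confidence ellipsoids for this estimate, without assuming that the system lies in the model class. Their proof expands the data in impulse responses, applies Bernstein's inequality to infinitely many lagged noise products, and sums the resulting double series. The coefficient bounds and the tail bounds for the noise products are imported from Campi and Weyer (2002).

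Later work treats sample covariances more economically through the spectral density. Basu and Michailidis (2015, Propositions 2.3 and 2.4) combine it with polarisation and the Hanson–Wright inequality, leaving a constant unspecified. That inequality needs a proof of its own, see Rudelson and Vershynin (2013) or the more elementary one of Ziemann (2025).

The closest work, and the simplest complete argument we know for a bound of this kind, is Lee and Lamperski (2020, Lemmas 3–6). They write each sample covariance as a quadratic form with a block shift matrix and bound the eigenvalues of the form. They then expand a log-determinant in a power series and optimise in two regimes. Their bound assumes that the sample size is at least the model order, and its constants differ from those of Weyer and Campi.

We keep the spectral bound and the union bound of that approach, and replace everything between them by the chain (B.1)–(B.2) below. The chain needs no matrix representation, diagonalisation, series or case distinction, and it holds for every sample size. Its ingredients are known. The use of an independent copy followed by a rotation is Gaussian decoupling, as in Levina and Vershynin (2012, Lemma 3.2). The replacement of a vector by a standard Gaussian one under an exponential is used by Rudelson and Vershynin (2013). Our contribution is to apply these devices directly to the data vectors, to show that they recover the Weyer–Campi constants with room to spare, and to shorten the passage to the ellipsoid. No result from the cited papers is assumed.

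Section 2 recalls the setting. Section 3 states the bound on the normal equation (Theorem 1) and deduces the ellipsoids (Theorem 2). Appendices A and B prove Theorem 1. Appendix C deals only with the misprint.

## 2. Identification setting

### 2.1. The data generation mechanism

The data are the stationary processes

$$y(t)=G_0u(t)+H_0e(t),\qquad u(t)=V_0w(t).\tag{1}$$

Here $w$ and $e$ are mutually independent i.i.d. Gaussian sequences with mean zero and variances $\sigma_w^2,\sigma_e^2>0$. The filters $G_0=B_0/A_0$, $H_0=C_0/D_0$ and $V_0=R_0/S_0$ are rational in the backward shift $q^{-1}$. In factored form, the assumptions of Weyer and Campi are as follows.

- Each of $A_0,C_0,D_0$ is a product of $n_0$ factors $1-\zeta q^{-1}$ with $|\zeta|\le\eta$, where $0<\eta<1$. Each of $R_0,S_0$ is a product of $n_1$ such factors.
- $B_0$ is $b_{01}q^{-1}$ times $n_0-1$ factors $1-\zeta q^{-1}$ with $|\zeta|\le\mu$, where $|b_{01}|\le B$ and $B\ge1$.

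The value $\zeta=0$ is allowed, so $n_0$ and $n_1$ only bound the degrees from above.

### 2.2. Model class

A model of order $n\ge1$ predicts $y(t)$ by $\phi^{\mathrm T}(t)\theta$, where $\theta\in\mathbb R^{2n}$ and

$$\phi(t)=[-y(t-1),\dots,-y(t-n),u(t-1),\dots,u(t-n)]^{\mathrm T}.$$

Undermodelling is permitted.

### 2.3. The identification criterion

The expected and the empirical mean square prediction errors are minimised by $\theta^*=R^{-1}f$ and $\hat\theta_N=R_N^{-1}f_N$ respectively, where

$$R_N=\frac1N\sum_{t=1}^N\phi(t)\phi^{\mathrm T}(t),\quad f_N=\frac1N\sum_{t=1}^N\phi(t)y(t),\quad R=ER_N,\quad f=Ef_N .$$

The matrix $R$ is positive definite. Indeed, if $a^{\mathrm T}\phi(t)$ has zero variance, the part driven by $e$ shows that the first $n$ entries of $a$ vanish. The part driven by $w$ then shows that the others do.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\preceq$ for the positive semidefinite order.

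## 3. The main result

Fix $\varepsilon>0$ and positive numbers $\varepsilon_{ww},\varepsilon_{ee},\varepsilon_{we}$ such that

$$\varepsilon_{ww}\le\frac{\varepsilon(1-\eta)^{2n_0+2n_1+1}}{3\cdot2^{2n_1}B^2\,(2(n_0+n_1)\eta+3(1-\eta))}\Big(\frac{\eta}{\eta+\mu}\Big)^{2n_0-2},\tag{2}$$

$$\varepsilon_{ee}\le\frac{\varepsilon(1-\eta)^{2n_0+1}}{3\cdot2^{2n_0}\,(2n_0\eta+(1-\eta))},\tag{3}$$

$$\varepsilon_{we}\le\frac{\varepsilon(1-\eta)^{2n_0+n_1+1}}{3\cdot2^{n_0+n_1+1}B\,((2n_0+n_1)\eta+2(1-\eta))}\Big(\frac{\eta}{\eta+\mu}\Big)^{n_0-1}.\tag{4}$$

Put

$$\gamma(r)=\frac{Nr^2}{4(4+r)},\qquad F(r)=\frac{\mathrm e^{-\gamma(r)}}{(1-\mathrm e^{-\gamma(r)})^2}.$$

The failure probability of Weyer and Campi is $\delta=\min\{1,\delta_1+\delta_2+\delta_3\}$, where

$$\delta_1=2n(n+3)F\Big(\frac{\varepsilon_{ww}}{\sigma_w^2}\Big),\quad \delta_2=2n(n+1)F\Big(\frac{\varepsilon_{ee}}{\sigma_e^2}\Big),\quad \delta_3=2n(n+2)F\Big(\frac{\varepsilon_{we}}{\sigma_w\sigma_e}\Big).$$

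One constant needs comment. Their equation (15) prints $2^{n_0}$ where (3) has $2^{2n_0}$, although the proof of their Lemma A.2 produces and requires $2^{2n_0}$. Appendix C shows that with the printed constant their Theorem 1 is false, whereas Theorem 2 is still true. The ellipsoid theorem is therefore proved here under both readings.

**Theorem 1.** *In the setting of Section 2,*

$$\Pr\Big\{\max_{k,l}|[R_N-R]_{k,l}|<\varepsilon\ \text{ and }\ \max_k|[f_N-f]_k|<\varepsilon\Big\}\ge1-\delta^2\ge1-\delta .$$

**Proof.** See Appendix A. □

**Theorem 2.** *In the setting of Section 2, the following holds with probability at least $1-\delta^2\ge 1-\delta$. If $R_N-2n\varepsilon I$ is positive definite, then*

$$(\hat\theta_N-\theta^*)^{\mathrm T}(R_N-2n\varepsilon I)(\hat\theta_N-\theta^*)\le\frac{2n\,(\varepsilon\sqrt{2n}\,\|\hat\theta_N\|+\varepsilon)^2}{\lambda_{\min}(R_N)-2n\varepsilon}.\tag{5}$$

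Positive definiteness depends on the data, so we have placed it inside the event. This is also the sense in which the original proof establishes the result.

**Proof.** Let $\Delta=\hat\theta_N-\theta^*$ and $P=R_N-2n\varepsilon I$. The two normal equations give

$$R\Delta=(R-R_N)\hat\theta_N+(f_N-f).\tag{6}$$

On the event of Theorem 1 we have $\|R_N-R\|\le2n\varepsilon$ and $\|f_N-f\|\le\sqrt{2n}\,\varepsilon$, and in particular $P\preceq R$. If $P$ is positive definite, it follows that

$$\lambda_{\min}(P)\,\Delta^{\mathrm T}P\Delta\le\lambda_{\min}(R)\,\Delta^{\mathrm T}R\Delta\le\|R\Delta\|^2\le\big(2n\varepsilon\|\hat\theta_N\|+\sqrt{2n}\,\varepsilon\big)^2 .$$

This is (5). □

## 4. Concluding remarks

The Weyer–Campi ellipsoids follow from a bound on two spectra and one comparison with white noise. The orders and the locations of the poles and zeros enter only through the spectral bound. Condition (4) and the term $\delta_3$ are never used, because independent sources produce no cross term in a spectrum.

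The rotation in Appendix B relies on the Gaussian hypothesis of the theorems. Weyer and Campi remark that their method can be adapted to other noise distributions, and we make no such claim for ours.

## Appendix A. Proof of Theorem 1

We bound the covariance matrices of the data vectors and then apply Lemma B.1 to each element of the normal equation. We may assume that $\delta<1$. Let

$$\rho=\min\Big\{\frac{\varepsilon_{ww}}{\sigma_w^2},\frac{\varepsilon_{ee}}{\sigma_e^2}\Big\},\qquad M=\frac{\varepsilon}{2\rho},\qquad K=\frac{B(1+\mu/\eta)^{n_0-1}}{(1-\eta)^{n_0}}\ge1 .$$

### A.1. Bounds on covariances

On the unit circle, a factor $1-\zeta q^{-1}$ has modulus between $1-|\zeta|$ and $1+|\zeta|$. Hence

$$|G_0|\le K,\qquad |V_0|\le\Big(\frac2{1-\eta}\Big)^{n_1},\qquad |H_0|\le\Big(\frac{1+\eta}{1-\eta}\Big)^{n_0}.$$

Dropping the terms $2(n_0+n_1)\eta$ and $2n_0\eta$ from the denominators of (2) and (3), we obtain

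$$\rho\sigma_w^2K^2|V_0|^2\le\varepsilon/9,\qquad \rho\sigma_e^2|H_0|^2\le\varepsilon/3.\tag{A.1}$$

Since $\frac19+\frac13<\frac12$, both spectra $\Phi_u=\sigma_w^2|V_0|^2$ and $\Phi_y=|G_0|^2\Phi_u+\sigma_e^2|H_0|^2$ are at most $M$. Let $x$ consist of $N$ consecutive values of $u$ or of $\pm y$, and let $\Phi$ be the corresponding spectrum. By Parseval's identity, for every $a\in\mathbb R^N$,

$$E(a^{\mathrm T}x)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_{t=1}^Na_t\mathrm e^{\mathrm it\omega}\Big|^2\Phi(\omega)\,\mathrm d\omega\le M\|a\|^2.\tag{A.2}$$

Thus $\operatorname{Cov}x\preceq MI$.

### A.2. Bounds on probabilities

Each of the $2n(2n+1)$ elements of $R_N$ and $f_N$ equals $x^{\mathrm T}z/N$ for two such vectors $x,z$. By Lemma B.1, it deviates from its mean by $\varepsilon=2M\rho$ or more with probability at most

$$2\exp\Big(-\frac{N\rho^2}{2(1+\rho)}\Big)\le p:=2\mathrm e^{-2\gamma(\rho)}.$$

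By the choice of $\rho$, one of $\delta_1,\delta_2$ is at least $2n(n+1)\mathrm e^{-\gamma(\rho)}\ge4n\mathrm e^{-\gamma(\rho)}$. The total failure probability is therefore at most

$$2n(2n+1)p\le\big(4n\mathrm e^{-\gamma(\rho)}\big)^2\le\delta^2.\tag{A.3}$$

This proves Theorem 1. □

## Appendix B. An exponential inequality

**Lemma B.1.** *Let $x,z\in\mathbb R^N$ be jointly Gaussian with mean zero, and suppose that $\operatorname{Cov}x\preceq MI$ and $\operatorname{Cov}z\preceq MI$, where $M>0$. Put $S=x^{\mathrm T}z-Ex^{\mathrm T}z$. Then for every $\rho>0$,*

$$\Pr\{|S|\ge2NM\rho\}\le2\exp\Big(-\frac{N\rho^2}{2(1+\rho)}\Big).$$

**Proof.** Let $\xi'=(x',z')$ be an independent copy of $\xi=(x,z)$. For every real $s$,

$$E\mathrm e^{sS/2}\le E\mathrm e^{s(x^{\mathrm T}z-x'^{\mathrm T}z')/2}=E\mathrm e^{s(x^{\mathrm T}z'+x'^{\mathrm T}z)/2}\le E\mathrm e^{sx^{\mathrm T}z'}.\tag{B.1}$$

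The first step is Jensen's inequality in $\xi'$. The second replaces $(\xi,\xi')$ by $(\xi+\xi',\xi-\xi')/\sqrt2$, which is Gaussian with the same mean and covariance. The third uses $\mathrm e^{(a+b)/2}\le(\mathrm e^a+\mathrm e^b)/2$ and the fact that $x^{\mathrm T}z'$ and $x'^{\mathrm T}z$ have the same law.

Now scale so that $M=1$. Let $g,h$ be standard Gaussian vectors in $\mathbb R^N$, independent of each other and of $\xi,\xi'$. For fixed $a$ we have $E\mathrm e^{a^{\mathrm T}z'}\le\mathrm e^{\|a\|^2/2}=E\mathrm e^{a^{\mathrm T}h}$, and likewise for $x$ and $g$. Conditioning on one vector at a time gives, for $|s|<1$,

$$E\mathrm e^{sx^{\mathrm T}z'}\le E\mathrm e^{sx^{\mathrm T}h}\le E\mathrm e^{sg^{\mathrm T}h}=E\mathrm e^{s^2\|g\|^2/2}=(1-s^2)^{-N/2}.\tag{B.2}$$

Take $s=\rho/(1+\rho)$, so that $(1-s^2)^{-1}=1+\rho^2/(1+2\rho)\le\mathrm e^{s\rho}$. Markov's inequality, with (B.1) and (B.2) at $\pm s$, yields

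$$\Pr\{\pm S\ge2N\rho\}\le\mathrm e^{-Ns\rho}\,\mathrm e^{Ns\rho/2}=\mathrm e^{-Ns\rho/2}.\qquad\square$$

## Appendix C. The printed constant

Throughout this appendix, the factor $2^{2n_0}$ in (3) is replaced by $2^{n_0}$. Nothing above depends on what follows.

**Proposition C.1.** *With this change, Theorem 1 is false, even with the bound $1-\delta$.*

**Proof.** Take $n=N=n_1=B=\mu=\sigma_e=1$, $\eta=\frac12$, $G_0=q^{-1}$, $V_0=1$ and

$$H_0=\Big(\frac{1+0.49q^{-1}}{1-0.49q^{-1}}\Big)^{n_0},\qquad\varepsilon=60(2n_0+1)8^{n_0}.$$

Then $\varepsilon_{ee}=20$ is admissible, and $\delta_2=4F(20)<0.07$. For each $n_0$, fix admissible $\varepsilon_{ww},\varepsilon_{we}$ and take $\sigma_w$ so small that $\delta<0.1$.

Since $(1.49/0.51)^2>8.5$, we have $|H_0|^2\ge8.5^{n_0}$ on a frequency interval that does not depend on $n_0$. Hence $R_{1,1}/\varepsilon=Ey^2(t)/\varepsilon\to\infty$ as $n_0\to\infty$. But $[R_1-R]_{1,1}=R_{1,1}(g^2-1)$ with $g$ standard normal. The probability that this has modulus less than $\varepsilon$ tends to zero, whereas $1-\delta>0.9$. □

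**Proposition C.2.** *With this change, Theorem 2 remains true.*

**Proof.** We repeat the argument with a whitened regressor. Assume $\delta<1$ and keep the notation of Appendix A. The first bound in (A.1) and inequality (A.3) are unaffected. Since $(1+\eta)^{n_0}\le(1-\eta)^{-n_0}\le K$, the second bound in (A.1) holds with $K^2\varepsilon/3$ on the right. Therefore

$$\Phi_u\le\frac{\varepsilon}{9K^2\rho}\le M,\qquad\Phi_y\le K^2M.\tag{C.1}$$

Suppose first that $Eu^2(t)\le n\varepsilon$. By Lemma B.1, $[R_N]_{n+1,n+1}<(n+1)\varepsilon\le2n\varepsilon$ except with probability at most $p\le\delta^2$. On that event $P=R_N-2n\varepsilon I$ is not positive definite, so the assertion holds.

Now suppose that $Eu^2(t)>n\varepsilon$, and let $\lambda=\lambda_{\min}(R)\le Eu^2(t)$. By (C.1),

$$nK^2\rho<\frac19,\qquad\lambda\le\frac{\varepsilon}{9K^2\rho}.\tag{C.2}$$

Put $W=\lambda^{1/2}R^{-1/2}$, so that $\|W\|=1$ and $WRW=\lambda I$. Each element of $WR_N$ and $Wf_N$ has the form $x^{\mathrm T}z/N$, where $x$ lists $N$ consecutive values of one component of $W\phi(t)$, and $z$ lists $N$ consecutive values of $u$ or $\pm y$. As in (A.2), $\operatorname{Cov}z\preceq K^2MI$. The rows of $W$ have $\ell_1$ norm at most $\sqrt{2n}$, so the triangle inequality in $L^2$ shows that the eigenvalues $\nu_i$ of $\operatorname{Cov}x$ are at most $2nK^2M$. Their sum is $N\lambda$.

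Take $s=\rho^2/\varepsilon$ and $c=s^2K^2M=K^2\rho^3/(2\varepsilon)$. By (C.2), $c\nu_i\le nK^4\rho^2/2<1/2$ and $c\lambda\le\rho^2/18$. We apply (B.1), which needs no covariance bound, and integrate out $z'$. Since $(1-v)^{-1/2}\le\mathrm e^v$ on $[0,\frac12]$, this gives

$$E\mathrm e^{\pm sS/2}\le E\mathrm e^{c\|x\|^2/2}=\prod_i(1-c\nu_i)^{-1/2}\le\mathrm e^{cN\lambda}\le\mathrm e^{N\rho^2/18}.$$

By Markov's inequality,

$$\Pr\{|S|\ge N\varepsilon/2\}\le2\mathrm e^{-N\rho^2(1/4-1/18)}\le2\mathrm e^{-N\rho^2/8}\le p.$$

By (A.3), with probability at least $1-\delta^2$ every element of $W(R_N-R)$ and $W(f_N-f)$ has modulus less than $\varepsilon/2$, so that

$$\|W(R_N-R)\|\le n\varepsilon,\qquad\|W(f_N-f)\|\le\sqrt{2n}\,\varepsilon/2.\tag{C.3}$$

On this event $WR_NW\preceq(\lambda+n\varepsilon)I$, that is, $R_N\preceq(1+n\varepsilon/\lambda)R$. If $P$ is positive definite, then $2n\varepsilon<\lambda_{\min}(R_N)\le\lambda+n\varepsilon$. Hence $n\varepsilon<\lambda$ and $P\preceq2R$. Finally, (6) and (C.3) give

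$$\lambda_{\min}(P)\,\Delta^{\mathrm T}P\Delta\le4\lambda\,\Delta^{\mathrm T}R\Delta=4\|WR\Delta\|^2\le\big(2n\varepsilon\|\hat\theta_N\|+\sqrt{2n}\,\varepsilon\big)^2,$$

which is (5). □
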